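# The Equivalent Kernel at All Distances and for Non-Uniform Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sollich and Williams approximated the equivalent kernel of Gaussian process regression with squared exponential covariance by a Bessel function, and found the first correction. Their expansion assumes a uniform continuum of inputs and fails at large distances. We derive an expansion to all orders which is uniform in the distance. It holds in every dimension, for smooth input densities with power-law tails, and for the actual weights computed from a random sample. Its leading term is a damped Bessel wave, with a phase shift given by an explicit transform of the log density along a line. We also show that for arbitrary inputs the weights decay at no less than half the rate of this damping, and that the factor one half is sharp.

## 1 Introduction

In Gaussian process (GP) regression with covariance function $k$, noise variance $\sigma^2>0$ and training data $(x_i,y_i)$, $i=1,\dots,n$, the posterior mean at $x_*\in\mathbb R^D$ is

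$$\bar f(x_*)=\sum_i w_iy_i,\qquad \mathbf w=(K+\sigma^2I)^{-1}\mathbf k_*, \tag{1}$$

where $K_{ij}=k(x_i-x_j)$ and $(\mathbf k_*)_i=k(x_i-x_*)$. Replacing the inputs by a continuum turns the weights into the *equivalent kernel* (EK) of Silverman [1].

Sollich and Williams [2] studied the squared exponential (SE) kernel $k(x)=e^{-|x|^2/2}$ with a uniform density of $\rho$ inputs per unit volume. Put

$$a=\log\big((2\pi)^{D/2}\rho/\sigma^2\big),\qquad \kappa=\sqrt{2a}.$$

They showed that for large $\rho$ the EK at distance $r$ approaches $(\kappa/2\pi r)^{D/2}J_{D/2}(\kappa r)$, and they computed a correction of order $a^{-2}$. This is an expansion at fixed $z=\kappa r$ and, as they point out, it fails once $z$ reaches $a$. For non-uniform inputs they proposed substituting the local density. They tested this proposal, and the agreement of the EK with the weights (1), numerically. Here we obtain one expansion which covers all distances, non-uniform densities and finite samples.

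Section 2 defines the EK for a general input measure. Section 3 states and proves the expansion and extends it to related kernels. Section 4 finds the worst-case decay rate of the weights, and section 5 transfers the expansion to finite data sets.

## 2 Gaussian Process Regression with a General Input Measure

We fix $D$ and $\sigma^2$ and use unit lengthscale; other lengthscales follow by a linear change of variables. Fourier transforms are $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$, so the SE power spectrum is $S(\xi)=(2\pi)^{D/2}e^{-|\xi|^2/2}$. We write $\langle x\rangle=(1+|x|^2)^{1/2}$.

Let $\mathcal H$ be the RKHS of $k$, and let $\mu$ be a positive measure with

$$M(\mu)=\sup_x\int k(x-y)\,d\mu(y)<\infty .$$

By Schur's test, the integral operator $K_\mu$ with kernel $k$ has norm at most $M(\mu)$ on $L^2(\mu)$. The reproducing kernel of $\mathcal H$ for the squared norm $\|f\|_{\mathcal H}^2+\sigma^{-2}\int|f|^2d\mu$ is

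$$c_\mu(x,x')=k(x-x')-\big\langle k(\cdot-x),(K_\mu+\sigma^2)^{-1}k(\cdot-x')\big\rangle_{L^2(\mu)}. \tag{2}$$

For $\mu=\sum_i\delta_{x_i}$ this is the posterior covariance, and $w_i=\sigma^{-2}c_\mu(x_*,x_i)$. Always $|c_\mu|\le1$. The reproducing property for two measures gives

$$c_\mu(x,x')-c_{\mu'}(x,x')=\sigma^{-2}\int c_\mu(x,y)\,c_{\mu'}(y,x')\,d(\mu'-\mu)(y). \tag{3}$$

Now place the test point at the origin and take $d\mu=\rho\,p(x)dx$ with $p(0)=1$, so that $\rho$ is the density of inputs at the test point. The EK is $h(x,x')=\rho\sigma^{-2}c_\mu(x,x')$. It is the reproducing kernel for

$$\|f\|_p^2=\int|f|^2p\,dx+(2\pi)^{-D}\int E\,|\hat f|^2d\xi,\qquad E=\frac{\sigma^2}{\rho S}=e^{(|\xi|^2-\kappa^2)/2}. \tag{4}$$

Thus $h(x)=h(0,x)$ solves $ph+E(-i\nabla)h=\delta$. For $p=1$ its Fourier transform is $F=1/(1+E)$.

We assume that $p$ is smooth and that, for some real $m\ge0$ and all multi-indices $\alpha$,

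$$p(x)\ge c\langle x\rangle^{-2m},\qquad |\partial^\alpha p(x)|\le C_\alpha\langle x\rangle^{-2m-|\alpha|}. \tag{5}$$

This includes the uniform density, finite mixtures of multivariate Student-$t$ densities, and any smooth positive modification of these on a bounded set. The density need not be nearly constant over one lengthscale.

## 3 The EK for Non-Uniform Inputs

For kernels of finite smoothness the EK is governed by the local density. Results of this kind were proved for splines in [1], on the diagonal for Sobolev-type kernels in [3], and for Matérn kernels in [4]. The authors of [3] expected the SE kernel to behave differently.

For the SE kernel with $p=1$, the function $F$ is a Fermi–Dirac distribution, and $h$ is the density matrix of a free electron gas. Its damping at large distances is known in that setting [5, 6], and we claim no novelty for it. There are also related results for other objects: local limits of polynomial reproducing kernels [7], and complete expansions of spectral functions of Schrödinger operators [8].

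Set $L=\kappa$. We use two symbols because the quantities differ for other kernels. For a unit vector $\omega$ and $t\in\mathbb R$ define

$$\varphi(t)=\frac{\pi t/L}{\sinh(\pi t/L)},\qquad 
\Phi(t,\omega)=\frac1{2L}\,\mathrm{PV}\!\int_{\mathbb R}\frac{\sinh(\pi t/L)\,\log p(v\omega)}{\sinh(\pi(t-v)/L)\,\sinh(\pi v/L)}\,dv. \tag{6}$$

Errors will be measured against the envelope of the Bessel approximation, with additional decay beyond distance $L$:

$$\mathcal E_N(r)=\kappa^D\langle\kappa r\rangle^{-(D+1)/2}\langle r/L\rangle^{-N}.$$

**Proposition 1** *Assume (5) and fix $\epsilon>0$ and $N\ge0$. The following hold as $\rho\to\infty$, uniformly in $x=r\mathbf e\in\mathbb R^D$, where $|\mathbf e|=1$.*

*(i) With $\Phi=\Phi(r,\mathbf e)$,*

$$\sqrt{p(x)}\,h(x)=\varphi(r)\Big(\frac{\kappa}{2\pi r}\Big)^{D/2}\Big[\cos\Phi\;J_{D/2}(\kappa r)+\sin\Phi\;J_{D/2-1}(\kappa r)\Big]+O\big(\kappa^{-1+\epsilon}\mathcal E_N(r)\big). \tag{7}$$

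*(ii) For each $j\ge0$, the function $u_j$ given by the explicit recursion of section 3.3 satisfies*

$$\sqrt{p(x)}\,\big(h(x)-u_j(x)\big)=O\big(\kappa^{-j-1+\epsilon}\mathcal E_N(r)\big).$$

*(iii) With $v_D$ the volume of the unit ball,*

$$(2\pi)^Dh(0)=v_D\kappa^D-\frac{\kappa^{D-1}}{\pi}\,\mathrm{PV}\!\int\frac{\log p(y)}{|y|^{D+1}}\,dy+O(\kappa^{D-2+\epsilon}).$$

For $p=1$ the phase vanishes. Moreover $\varphi=1-\pi^2z^2/(24a^2)+\cdots$, and the second term is the part of the correction in [2, Proposition 2] that causes its breakdown at $z\approx a$. Part (ii) with $j=8$ has a smaller error than the $O(a^{-4})$ of that proposition, and holds for every $z$. The range $z\asymp a$ is not a negligible tail: for $p=1$ and $D\ge2$, (7) shows that it carries most of $\int|h|$.

For non-uniform $p$, the local-density rule is correct to leading order when $r\to0$, but in general not at fixed $r>0$. There dominated convergence gives

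$$\Phi(r,\mathbf e)\to\frac r{2\pi}\,\mathrm{PV}\!\int\frac{\log p(v\mathbf e)}{v(r-v)}\,dv,$$

a Hilbert transform normalized to vanish at $r=0$. For $p=\langle x\rangle^{-2m}$ the limit is $m\arctan r$. With $m=4$, the EK near $r=1$ therefore oscillates in antiphase with the local-density prediction. Part (iii) shows that the predictive variance $\sigma^2h(0)/\rho$ has a non-local correction of relative order $a^{-1/2}$.

To prove the proposition we write $h$ as a superposition of waves of frequency $\kappa$. Their amplitudes solve a problem on each line through the test point, which can be factorized exactly. The tools are classical: stationary phase [9, section 7.7], and a version for a strip of the Szegő function from the theory of orthogonal polynomials [10].

### 3.1 Superpositions of waves

We write $X\lesssim Y$ if $|X|\le C_\epsilon\kappa^\epsilon Y$ for every $\epsilon>0$ and all large $\kappa$. A $\kappa$-dependent function is *moderate* if each Schwartz seminorm is bounded by a power of $\kappa$. It is *negligible* if each seminorm is $O(\kappa^{-N})$ for all $N$. Derivatives in $\omega$ are included when that variable is present, and $\equiv$ denotes equality up to a negligible function. Both notions are preserved by the Fourier transform. By interpolation, a moderate function whose supremum is $O(\kappa^{-N})$ for all $N$ is negligible.

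Put $\Lambda=(\log\kappa)^2$ and $\eta=\Lambda/L$, and write $E((\kappa+q)\omega)=e^{Lq+\Theta(q)}$. For the SE kernel $\Theta(q)=q^2/2$. The construction uses only three properties, all immediate in this case:

- **(K1)** $c\le L\le\kappa^C$.
- **(K2)** $\Theta^{(j)}(q)\lesssim\kappa^{-1}L^j$ for $|q|\le2\eta$ and $j\ge0$.
- **(K3)** $F$ is moderate. For each $c'>0$, $F$ is negligible on $|\xi|\ge\kappa+c'\eta$, and $1-F$ is negligible on $|\xi|\le\kappa-c'\eta$.

Let $\mathcal A^\nu$ be the class of smooth amplitudes $b(x,\omega)$ with

$$\partial_x^\alpha\partial_\omega^\gamma b\lesssim\langle x\rangle^{\nu-|\alpha|}\langle x/L\rangle^{-N}\qquad\text{for all }\alpha,\gamma,N,$$

and let $\mathcal A^{-\infty}=\bigcap_\nu\mathcal A^\nu$. We use the same notation for amplitudes $A(t,\omega)$ with $t\in\mathbb R$.

Fix a smooth even cutoff $\zeta$, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. With $t=\omega\cdot x$ and $x_\perp=x-t\omega$, put

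$$\zeta_*=\zeta\big(|x_\perp|^2/\langle t\rangle^2\big),\qquad A^\sharp(x,\omega)=\zeta_*A(t,\omega).$$

On the support of $\zeta_*$ we have $\langle t\rangle\asymp\langle x\rangle$, so $A\in\mathcal A^\nu$ implies $A^\sharp\in\mathcal A^\nu$. Finally define, for an amplitude $b$ and a complex number $\beta$,

$$W[b](x)=\Big(\frac\kappa{2\pi}\Big)^{D-1}\int_{|\omega|=1}e^{i\kappa\omega\cdot x}\,b(x,\omega)\,d\omega,$$

$$B_r(\beta)=\Big(\frac\kappa{2\pi r}\Big)^{D/2}\big[\operatorname{Re}\beta\;J_{D/2}(\kappa r)+\operatorname{Im}\beta\;J_{D/2-1}(\kappa r)\big].$$

For $D=1$ the integral is a sum over $\omega=\pm1$.

**Lemma 1** *Let $b(x,\omega)$ and $A(t,\omega)$ belong to $\mathcal A^\nu$.*

*(a) If $b(t\omega,\omega)=0$ for all $t,\omega$, then $W[b]=W[b']$ with $b'\in\kappa^{-1}\mathcal A^{\nu-1}$.*

*(b) As functions of $\xi=(\kappa+q)\omega$,*
$$\widehat{W[A^\sharp]}\equiv(1+q/\kappa)^{1-D}\zeta(4q/\kappa)\hat A(q,\omega).$$

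*(c) We have*
$$W[b](r\mathbf e)\lesssim\kappa^{D-1}\langle\kappa r\rangle^{-(D-1)/2}\langle r\rangle^\nu\langle r/L\rangle^{-N}\le\langle r\rangle^{\nu+1}\mathcal E_N(r).$$
*If $b(r\mathbf e,\mathbf e)=\beta/(2\pi i)$ and $b(r\mathbf e,-\mathbf e)$ is its complex conjugate, then*
$$W[b](r\mathbf e)-rB_r(\beta)\lesssim\kappa^{-1}\langle r\rangle^\nu\mathcal E_N(r).$$

**Proof:** (a) Let $\nabla_\perp$ be the component of $\nabla_x$ orthogonal to $\omega$. Then $b=x_\perp\cdot\mathbf c$, where

$$\mathbf c=\zeta_*\int_0^1(\nabla_\perp b)(t\omega+sx_\perp,\omega)\,ds+(1-\zeta_*)\frac{x_\perp}{|x_\perp|^2}\,b .$$

This vector field is tangent to the sphere and belongs to $\mathcal A^{\nu-1}$. Since $\nabla_\omega e^{i\kappa\omega\cdot x}=i\kappa x_\perp e^{i\kappa\omega\cdot x}$, integration by parts gives $b'=i\kappa^{-1}\operatorname{div}_\omega\mathbf c$.

(b) In polar coordinates, the inverse transform of the right-hand side is $W[A^\flat(\omega\cdot x,\omega)]$, where $\hat A^\flat=\zeta(4q/\kappa)\hat A$. Both sides are moderate, so it suffices to bound the supremum of the difference of their inverse transforms.

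For large $j$ we have $|q^j\hat A|\le\|\partial_t^jA\|_1\lesssim1$. Hence $\sup|A-A^\flat|=O(\kappa^{-N})$ for all $N$. The remaining amplitude, $(1-\zeta_*)A(\omega\cdot x,\omega)$, is supported where $|x_\perp|\ge\langle x\rangle/\sqrt2$. Its $\omega$-derivatives of order $j$ are $\lesssim\kappa^C\langle x\rangle^j$, with $C$ independent of $j$. The gradient of the phase is $\kappa x_\perp$, so each integration by parts in $\omega$ gains a factor $\kappa^{-1}$, uniformly in $x$.

(c) For $D\ge2$ the function $\omega\cdot\mathbf e$ has just two critical points, $\pm\mathbf e$, both non-degenerate. By stationary phase, $\int e^{iz\omega\cdot\mathbf e}g\,d\omega$ is bounded by $\langle z\rangle^{-(D-1)/2}$ times a fixed $C^j$ norm of $g$. If $g(\pm\mathbf e)=0$, the factor improves to $\langle z\rangle^{-(D+1)/2}$. Both facts are trivial for $D=1$.

The first fact gives the first claim. For the second claim, subtract $(\operatorname{Im}\beta-i\,\omega\cdot\mathbf e\operatorname{Re}\beta)/2\pi$ from $b$, and use

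$$\int e^{iz\omega\cdot\mathbf e}d\omega=(2\pi)^{D/2}z^{1-D/2}J_{D/2-1}(z),\qquad \int e^{iz\omega\cdot\mathbf e}\,\omega\cdot\mathbf e\,d\omega=i(2\pi)^{D/2}z^{1-D/2}J_{D/2}(z).$$

This argument needs bounds on the $\omega$-derivatives of $b$ only at the given point $x$. □

### 3.2 The problem on a line

For each $\omega$ let

$$P(t)=p(t\omega),\qquad V=\log P,\qquad Q=e^{V/2-i\Phi},$$

so that $|Q|^2=P$ and $Q(0)=1$. Let $\Pi$ be the one-dimensional Fourier multiplier with symbol $F_0(q)=1/(1+e^{Lq})$. Since $F_0=\frac12-\frac12\tanh(Lq/2)$, we have

$$\Pi f=\tfrac12f-iH*f,\qquad H(t)=\mathrm{PV}\frac1{2L\sinh(\pi t/L)},\qquad \varphi(t)=-\int F_0'(q)e^{iqt}dq .$$

**Lemma 2** *(a) $\Pi$ maps $\mathcal A^{-1}$ to itself. Multiplication by $Q^{\pm1}$ or $\bar Q^{\pm1}$ maps $\mathcal A^\nu$ to $\mathcal A^{\nu\mp m}$.*

*(b) $1/Q$ extends holomorphically to $-L<\operatorname{Im}z<0$. The extension is smooth up to the boundary, grows at most polynomially in $z$, and satisfies $1/Q(t-iL)=\bar Q(t)$.*

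**Proof:** (a) Suppose that $f^{(j)}\lesssim\langle t\rangle^{-1-j}\langle t/L\rangle^{-N}$ for all $j$ and some $N\ge0$. We claim that $H*f$ obeys the same bounds. Note that $|H^{(j)}(v)|\le C_j|v|^{-1-j}e^{-2|v|/L}$. At a given $t$, freeze $T=\langle t\rangle$ and split $H$ using $\zeta(4v/T)$.

In the inner part, put the $j$ derivatives on $f$. Since $H$ is odd, the result is bounded by $CT\sup_{|v|\le T/2}|f^{(j+1)}(t-v)|$. In the outer part, put them on the kernel. This gives the bound

$$CT^{-1-j}e^{-T/4L}\int e^{-|v|/L}|f(t-v)|\,dv,$$

and the integral is $\lesssim\log(2+L)\lesssim1$. The claim follows. Derivatives in $\omega$ commute with the convolution, so $\Pi$ preserves $\mathcal A^{-1}$.

By (5), $|V|\le C\log(2+|t|)$, and $|\partial_t^j\partial_\omega^\gamma V|\le C\langle t\rangle^{-j}$ when $j+|\gamma|\ge1$. The ratio of hyperbolic sines in (6) equals $\coth(\pi(t-v)/L)+\coth(\pi v/L)$. Using $\coth y=1/\sinh y+\tanh(y/2)$, we obtain

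$$\partial_t\Phi=H*V'+\frac\pi{4L^2}\operatorname{sech}^2\!\Big(\frac{\pi\,\cdot}{2L}\Big)*V. \tag{8}$$

The claim with $N=0$ applies to the first term. The $j$th derivative of the second is $O(L^{-1-j}\log(2+L+|t|))$, also after differentiation in $\omega$. Since $\Phi(0,\omega)=0$ and $\langle t\rangle\le CL\langle t/L\rangle$, we get

$$\partial_t^j\partial_\omega^\gamma\Phi\lesssim\langle t\rangle^{-j}\langle t/L\rangle^{j+3}\qquad\text{for all }j,\gamma.$$

So $e^{\pm i\Phi}$ preserves each class, while $P^{\pm1/2}$ changes the order by $\mp m$.

(b) In the strip define

$$\log Q(z)=\frac1{2iL}\int\Big[\coth\frac{\pi(z-v)}L+\coth\frac{\pi v}L\Big]V(v)\,dv .$$

The integral converges because $V(0)=0$ and the bracket decays exponentially in $v$. As $V$ is smooth, this Cauchy-type integral is smooth up to the boundary. By the Plemelj formulae its boundary values are $V/2-i\Phi$ at $t$ and $-V/2-i\Phi$ at $t-iL$. Its real part is the convolution of $V$ with $(2L)^{-1}\operatorname{Im}\coth(\pi z/L)$. This kernel has bounded $L^1$ norm and exponential tails, uniformly across the strip. Hence $\log|Q(z)|=O(\log(2+|z|))$ for fixed $L$. □

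Call $(U,G)\in\mathcal A^{m-1}\times\mathcal A^{-m-1}$ a *matched pair* if $(1-F_0)\hat U\equiv F_0\hat G$. This is a stable form of the relation $\hat G=e^{Lq}\hat U$.

Fix a smooth real function $\chi$, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$, and set

$$\chi_-(q)=\chi(q/\Lambda+2),\qquad\chi_+(q)=\chi(q/\Lambda-1),\qquad\beta_\pm(t)=-\int\chi_\pm'(q)e^{iqt}dq .$$

Then $\beta_\pm\in\mathcal A^{-\infty}$ and $\beta_\pm(0)=1$.

**Lemma 3** *For any $R\in\mathcal A^{-m-1}$, the functions*

$$U=Q^{-1}\,\Pi(R/\bar Q),\qquad G=R-PU \tag{9}$$

*form a matched pair. So do*

$$U_0=\frac{\varphi/Q-\beta_-}{2\pi it},\qquad G_0=\frac{\beta_+-\varphi\bar Q}{2\pi it}. \tag{10}$$

**Proof:** Membership of the classes follows from Lemma 2(a), because $\varphi\in\mathcal A^0$ and both numerators in (10) vanish at $t=0$.

Let $f=R/\bar Q$. The Fourier integral for $\Pi f$ extends holomorphically to the strip, decays rapidly there, and takes the value $(f-\Pi f)(t)$ at $t-iL$. Thus $U(t-iL)=\bar Q\,(f-\Pi f)=G(t)$. Shifting the contour gives $\hat G=e^{Lq}\hat U$.

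For (10), the same contour shift applies to the pair

$$\frac{1/Q-1}{2iL\sinh(\pi t/L)},\qquad\frac{1-\bar Q}{2iL\sinh(\pi t/L)},$$

since $Q(0)=Q(-iL)=1$ cancels the zeros of the denominator. Subtracting this pair from $(U_0,G_0)$ leaves a pair with transforms $F_0-\chi_-$ and $\chi_+-F_0$. Finally,

$$(1-F_0)(F_0-\chi_-)-F_0(\chi_+-F_0)=F_0(1-\chi_+)-(1-F_0)\chi_-\equiv0. \qquad\square$$

The next lemma restores the term $\Theta$ and returns to $D$ dimensions.

**Lemma 4** *Let $(U,G)$ be matched, and let $\tilde G$ have Fourier transform $[1+(e^{\Theta(q)}-1)\zeta(q/\eta)]\hat G$. Then*

$$\tilde G-G\in\kappa^{-1}\mathcal A^{-m-1},\qquad(1-F)\,\widehat{W[U^\sharp]}\equiv F\,\widehat{W[\tilde G^\sharp]}.$$

**Proof:** Let $d=(1-F_0)\hat U-F_0\hat G$, which is negligible. We have

$$\hat G=e^{Lq}\hat U-(1+e^{Lq})d,\qquad\hat U=e^{-Lq}\hat G+(1+e^{-Lq})d .$$

Since $\hat U$ and $\hat G$ are moderate, $\hat G$ is negligible on $q\le-\eta$ and $\hat U$ is negligible on $q\ge\eta$.

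For $j\ge m$,

$$\partial_q^j\hat G\lesssim\int\langle t\rangle^{j-m-1}\langle t/L\rangle^{-N}dt\lesssim L^{j-m}.$$

Repeated integration from $q=-2\eta$ extends this bound to $j<m$ on $|q|\le2\eta$. By (K2), the transform of $\tilde G-G$ therefore has $j$th derivative $\lesssim\kappa^{-1}L^{j-m}$. It is supported in $|q|\le2\eta$, so

$$\partial_t^j(\tilde G-G)\lesssim\kappa^{-1}L^{-m-1-j}\langle t/L\rangle^{-N}\qquad\text{for all }j,N.$$

The same holds after differentiation in $\omega$. Since $\langle t\rangle\le CL\langle t/L\rangle$, the first assertion follows.

By Lemma 1(b), it remains to show that $(1-F)\hat U-F\hat{\tilde G}$ is negligible on $|q|\le\kappa/2$. On $|q|\le\eta$ it equals $e^\Theta d/[F_0+(1-F_0)e^\Theta]$, which is negligible by (K2). On $q\ge\eta$ both $\hat U$ and $F$ are negligible. On $q\le-\eta$ both $1-F$ and $\hat{\tilde G}$ are. □

### 3.3 Corrections of all orders

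We construct $u_j$, $g_j$ and $b_{j+1}\in\kappa^{-j-1}\mathcal A^{-m-1}$, for $j\ge-1$, such that

$$(1-F)\hat u_j\equiv F\hat g_j,\qquad\delta-pu_j-g_j\equiv W[b_{j+1}]. \tag{11}$$

Let $Y_\pm$ have $D$-dimensional Fourier transform $\chi_\pm(|\xi|-\kappa)$. Start with $u_{-1}=Y_-$ and $g_{-1}=\delta-Y_+$. The first relation in (11) follows from (K3).

For the second, define $Z_0,Z_1\in\mathcal A^{-\infty}$ by

$$\hat Z_0=(1+q/\kappa)^{D-1}(\chi_+-\chi_-),\qquad\hat Z_1=i(1+q/\kappa)^{D-1}\chi_-' .$$

Modulo $\kappa^{-1}\mathcal A^{-\infty}$, these equal $(\beta_+-\beta_-)/(2\pi it)$ and $\beta_-/(2\pi i)$. Lemma 1(b) gives

$$Y_+-Y_-\equiv W[Z_0^\sharp],\qquad x\,Y_-\equiv W[\omega Z_1^\sharp]. \tag{12}$$

Write $1-p(x)=x\cdot\mathbf p(x)$, where $\mathbf p(x)=-\int_0^1\nabla p(sx)\,ds$ has bounded derivatives. Then $Y_+-pY_-\equiv W[b_0]$ with $b_0=Z_0^\sharp+(\omega\cdot\mathbf p)Z_1^\sharp\in\mathcal A^{-\infty}$. This proves (11) for $j=-1$. Moreover,

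$$b_0(t\omega,\omega)=\frac{\beta_+-P\beta_-}{2\pi it}=PU_0+G_0\quad\text{modulo }\kappa^{-1}\mathcal A^{-\infty}. \tag{13}$$

At step $j=0$ use the pair (10). At step $j\ge1$ let $(U_j,G_j)$ be given by (9) with $R=b_j(t\omega,\omega)$, so that $\kappa^j(U_j,G_j)$ is a matched pair. Set

$$u_j=u_{j-1}+W[U_j^\sharp],\qquad g_j=g_{j-1}+W[\tilde G_j^\sharp]. \tag{14}$$

Lemma 4 preserves the first relation in (11). The new residual has amplitude

$$b=b_j-pU_j^\sharp-\tilde G_j^\sharp\in\kappa^{-j}\mathcal A^{-m-1}.$$

Its restriction $A(t,\omega)=b(t\omega,\omega)$ lies in $\kappa^{-j-1}\mathcal A^{-m-1}$, by Lemma 4 together with (9) or (13). Apply Lemma 1(a) to $b-A^\sharp$, obtaining $b'$, and put $b_{j+1}=A^\sharp+b'$. This completes the induction.

### 3.4 Accuracy of the expansion

We first need a bound on point evaluations:

$$|v(x)|\le\kappa^C\langle x\rangle^m\|v\|_p\quad(v\in\mathcal H),\qquad\text{equivalently}\qquad h(x,x)\le\kappa^{2C}\langle x\rangle^{2m}. \tag{15}$$

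To see this, split $\hat v=F\hat v+(1-F)\hat v$, and let $\check F$ be the inverse transform of $F$. The first part contributes at most $\|p^{-1/2}\check F(x-\cdot)\|_2\,\|p^{1/2}v\|_2$. Since $(1-F)^2/E\le F$, the second contributes at most $C(\int F)^{1/2}(\int E|\hat v|^2)^{1/2}$. As $F$ is moderate, (15) follows.

**Proof of Proposition 1:** (ii) Let $d_j$ be the negligible function with transform $(1-F)\hat u_j-F\hat g_j$, and put $\tilde u=u_j-d_j$. Its transform is $F(\hat u_j+\hat g_j)$. Hence $\tilde u\in\mathcal H$ and $E(-i\nabla)\tilde u=g_j+d_j$. By (11),

$$\langle h-\tilde u,v\rangle_p=\int f\bar v\,dx\quad(v\in\mathcal H),\qquad\text{with }f\equiv W[b_{j+1}]. \tag{16}$$

Therefore $\|h-\tilde u\|_p\le\|p^{-1/2}f\|_2=O(\kappa^{C-j})$, with $C$ independent of $j$. By (15), on any ball $r\le\kappa^{C_0}$ we have $h-u_j=O(\kappa^{C'-j})$, with $C'$ also independent of $j$.

Apply this with a large index $j'$ in place of $j$. On the ball, $\mathcal E_N$ is bounded below by a power of $\kappa$, so $h-u_{j'}$ is within the required error. The terms $j<i\le j'$ satisfy $W[U_i^\sharp]\lesssim\kappa^{-i}\langle r\rangle^m\mathcal E_N$ by Lemma 1(c). This proves (ii) for $r\le\kappa^{C_0}$. At the origin, the sharper bound in Lemma 1(c) gives

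$$h(0)-u_0(0)\lesssim\kappa^{D-2}. \tag{17}$$

For $r\ge\kappa^4$ we use Proposition 3 below, whose proof is independent of this section. It gives $|h(x)|\le C\rho e^{-cr/\kappa}$. Since $\rho=O(e^{\kappa^2/2})$, this is $O(e^{-c'r^{3/4}})$. In the same range $u_j=O(r^{-N'})$ for every $N'$, by (12), (14) and Lemma 1(c). This completes (ii).

(i) By (ii) it suffices to evaluate $u_0=Y_-+W[U_0^\sharp]$. From (6), $\Phi(-t,-\omega)=-\Phi(t,\omega)$, so $U_0(-t,-\omega)=\overline{U_0(t,\omega)}$. Lemma 1(c) then gives

$$W[U_0^\sharp](r\mathbf e)-B_r(\varphi/Q-\beta_-)\lesssim\kappa^{-1}\langle r\rangle^m\mathcal E_N,$$

with the arguments evaluated at $(r,\mathbf e)$. Since $\varphi/Q=\varphi\,p^{-1/2}e^{i\Phi}$, it remains to prove

$$Y_-(r\mathbf e)-B_r(\beta_-)\lesssim\kappa^{-1}\mathcal E_N. \tag{18}$$

For $r\ge1$, take the scalar product of the second relation in (12) with $\mathbf e$, apply Lemma 1(c), and divide by $r$.

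For $r\le1$, recall that $B_r(1)$ is the inverse transform of the indicator of $|\xi|\le\kappa$. Hence

$$B_r(1)-Y_-=W[Z_2(\omega\cdot x)],\qquad\hat Z_2=(1+q/\kappa)^{D-1}(1_{q<0}-\chi_-). \tag{19}$$

On $|t|\le1$, the difference between $Z_2$ and $(1-\beta_-)/(2\pi it)$ is $\lesssim\kappa^{-1}$, together with all derivatives. The pointwise argument of Lemma 1(c) shows that (19) equals $B_r(1-\beta_-)$, up to an error $\lesssim\kappa^{-1}\mathcal E_N$. This proves (18).

(iii) Equations (10), (17) and (19) give

$$(2\pi)^Dh(0)=v_D\kappa^D-i\kappa^{D-1}\int\partial_t(\varphi/Q)(0,\omega)\,d\omega+O(\kappa^{D-2+\epsilon}).$$

The integrand is $-\frac12\omega\cdot\nabla p(0)+i\partial_t\Phi(0,\omega)$, and the first term integrates to zero. Integration by parts in (8) gives

$$\partial_t\Phi(0,\omega)=-\frac1{2\pi}\,\mathrm{PV}\!\int\frac{\varphi(v)^2V(v)}{v^2}\,dv .$$

Since $0\le1-\varphi^2\le C\min(1,v^2/L^2)$, dropping $\varphi^2$ costs $O(L^{-1}\log L)$. Integrating over $\omega$ gives (iii). □

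Some restriction on the tails of $p$ is necessary. Take standard normal inputs with $D=1$ and $x_*=0$. In the Hermite expansion of [2, section 3.3] the eigenvalues are proportional to $e^{-\theta s}$, where $\cosh\theta=3/2$. Odd modes vanish at the origin, and mode $s=2j$ contributes asymptotically $\pi^{-1}(\sinh\theta/j)^{1/2}$ to $h(0)$, up to the cutoff $s\sim a/\theta$. Summing gives $h(0)\sim(\sinh\theta/\theta)^{1/2}\kappa/\pi$, so even the leading constant in (iii) changes.

### 3.5 Related kernels

The same construction applies to spectra which decay at least exponentially. The EK is defined by (4) with $E=\sigma^2/(\rho S)$.

**Proposition 2** *Let $S(\xi)=e^{-\psi(|\xi|)}$, with $\psi$ continuous on $[0,\infty)$. Suppose that for some $\lambda\ge1$ and all large $\tau$, $\psi$ is smooth, $\psi'(\tau)\ge c\tau^{\lambda-1}$ and $|\psi^{(j)}(\tau)|\le C_j\tau^{\lambda-j}$ for $j\ge1$. Define $\kappa$ by $\psi(\kappa)=\log(\rho/\sigma^2)$, and put $L=\psi'(\kappa)$. Then parts (i) and (ii) of Proposition 1 hold uniformly for $r\le\kappa^{C_0}$, for any fixed $C_0$.*

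**Proof:** Suppose first that $S$ is smooth. We have $L\asymp\kappa^{\lambda-1}$, which gives (K1). Also $\Theta(0)=\Theta'(0)=0$, and $\Theta^{(j)}=O(L\kappa^{1-j})$ for $j\ge2$ and $|q|\le\kappa/2$. This gives (K2). Property (K3) follows from $|\psi(\tau)-\psi(\kappa)|\ge cL|\tau-\kappa|$ and the polynomial growth of the derivatives of $\psi$. Nothing else was used for $r\le\kappa^{C_0}$.

In general, run the construction with a smooth positive radial spectrum which agrees with $S$ outside a fixed ball. Call its multiplier $E_1$. The two norms (4) are uniformly equivalent, so (15) still holds. The right-hand side of (16) gains a functional of norm at most

$$C\|E^{-1/2}(E-E_1)\hat{\tilde u}\|_2\le C\rho^{-1/2}\|\tilde u\|_2 .$$

This is $O(\kappa^{-N})$ for all $N$, because $\rho\ge e^{c\kappa}$. □

For example, the rational quadratic kernel $(1+r^2)^{-(D+1)/2}$ has $S\propto e^{-|\xi|}$, and (7) holds for it with $L=1$.

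## 4 Decay of the Weights for Arbitrary Inputs

We return to the SE kernel. The damping factor in (7) decays at rate $\pi/\kappa$, and we now ask how much of this rate survives when the inputs are arbitrary. General bounds for inverses of localized matrices, such as [11], give rates which deteriorate as a power of the condition number.

The proof below uses the exponential conjugation of Combes and Thomas [12], together with the sign of the real part of the conjugated spectrum. The extremal example is suggested by the known form of the Gaussian cardinal function on a grid [13].

**Proposition 3** *Let $M(\mu)\le M$, and let $\tau\ge2$ satisfy $2e(M+2)\tau e^{-\tau^2/2}\le\sigma^2$. Then, in every dimension,*

$$|c_\mu(x,x')|\le\frac{2(1+\sigma^2)^2}{\sigma^2}\exp\Big(-\frac{\pi|x-x'|}{2\tau}\Big).$$

*One can take $\tau\sim\sqrt{2\log M}$ as $M\to\infty$, and $M=n$ for any $n$ inputs. The constant $\pi/2$ cannot be increased.*

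**Proof:** By monotone approximation we may assume that $\mu$ has compact support. Adjoin to the measure space two new atoms of unit mass, located at $x$ and $x'$, and let $\tilde K$ be the resulting integral operator. Choose the first coordinate axis along $x-x'$, and put $\theta=\pi/(2\tau)\le1$.

The operator $K_\theta=e^{\theta y_1}\tilde Ke^{-\theta y_1}$ has a stationary kernel with Fourier transform $e^{\theta^2/2}e^{-i\theta\xi_1}S(\xi)$. Now

$$\cos(\theta\xi_1)\ge-1_{|\xi_1|>\tau}\ge-e^{(1-\tau^2)/2}\,e^{(1-\tau^{-2})\xi_1^2/2}.$$

The inverse transform of $e^{(1-\tau^{-2})\xi_1^2/2}S(\xi)$ is $\tau k(\tau y_1,y_2,\dots,y_D)$, which lies between $0$ and $\tau k(y)$. Schur's test therefore gives

$$\operatorname{Re}K_\theta\ge-e(M+2)\tau e^{-\tau^2/2}\ge-\sigma^2/2 .$$

Hence $\|(K_\theta+\sigma^2)^{-1}\|\le2/\sigma^2$. The entry of $(\tilde K+\sigma^2)^{-1}$ joining the new atoms thus has modulus at most $2\sigma^{-2}e^{-\theta|x-x'|}$.

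By (2) and the Schur complement formula, this entry is $-c_\mu(x,x')/\det(\mathbf C+\sigma^2I)$, where $\mathbf C$ is the $2\times2$ matrix of $c_\mu$ at $x,x'$. The determinant is at most $(1+\sigma^2)^2$, which proves the bound.

For sharpness, let $s$ be large and place $n_0=\lceil e^{s^2/2}\rceil$ inputs at each point of a grid of spacing $\pi/s$ on a line. Then $\sqrt{2\log M(\mu)}\sim s$. The values of $c_\mu(0,\cdot)$ on the grid are the Fourier coefficients of $\sigma^2\vartheta/(\sigma^2+n_0\vartheta)$, where by Poisson summation

$$\vartheta(\xi)=s\sqrt{2/\pi}\,\sum_{l\in\mathbb Z}e^{-(\xi+2ls)^2/2}.$$

This entire function is real on the line $\operatorname{Re}\xi=s$:

$$\vartheta(s+iy)=2s\sqrt{2/\pi}\;e^{y^2/2}\sum_{l=1,3,5,\dots}e^{-l^2s^2/2}\cos(lsy).$$

It is positive at $y=0$. At $y_1=(1+\epsilon)\pi/(2s)$, with $0<\epsilon<1$ fixed, $n_0\vartheta\to-\infty$ as $s\to\infty$. So for large $s$ the function $\sigma^2\vartheta/(\sigma^2+n_0\vartheta)$ has a pole with imaginary part in $(0,y_1)$. Its Fourier coefficients therefore cannot be $O(e^{-y_1|x|})$. □

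## 5 From the Equivalent Kernel to Finite Data Sets

Draw $n$ inputs independently from the density proportional to $p$ on a region $\Omega$, and put $\rho=n/\int_\Omega p$. We assume that $\Omega$ contains the ball $\mathcal B=\{|x|\le\kappa^4\}$ and that $n\le\rho^{C_0}$ for a fixed $C_0$. This covers sampling from a fixed probability density on $\mathbb R^D$ that satisfies (5), and also uniform sampling from a large region.

Let $\mu=\sum_i\delta_{x_i}$ and $h_n(x)=\rho\sigma^{-2}c_\mu(0,x)$. Then $h_n(x_i)=\rho w_i$, and $\sigma^2h_n(0)/\rho$ is the exact predictive variance.

**Proposition 4** *For the SE kernel and $0<\epsilon<1/2$, with probability $1-O(\rho^{-\epsilon})$,*

$$\sup_x|h_n(x)-h(x)|=O(\rho^{-1/2+\epsilon}),$$

*and all parts of Proposition 1 hold with $h_n$ in place of $h$.*

**Proof:** Inside $\mathcal B$ we use the standard comparison of empirical and population covariance operators (see e.g. [14]). Write $h_y=h(y,\cdot)$. On $(\mathcal H,\|\cdot\|_p)$ consider

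$$\Xi=\int_{\mathcal B}h_y\otimes h_y\,\big(\rho^{-1}d\mu(y)-p(y)\,dy\big).$$

This is a sum of independent centred operators. By (15),

$$\mathbb E\|\Xi\|_{\rm HS}^2\le\rho^{-1}\int_{\mathcal B}h(y,y)^2p(y)\,dy\le\kappa^C/\rho .$$

Powers of $\kappa$ are $\rho^{o(1)}$. Markov's inequality therefore gives $\|\Xi\|\le\rho^{-1/2+3\epsilon/4}$ with probability $1-O(\rho^{-\epsilon})$.

Let $\mu'$ equal $\mu$ on $\mathcal B$ and $\rho p\,dx$ outside it. Then $\rho\sigma^{-2}c_{\mu'}(0,x)=\langle(1+\Xi)^{-1}h_0,h_x\rangle_p$. For $x\in\mathcal B$, (15) shows that this differs from $h(x)$ by at most $\kappa^C\|\Xi\|=O(\rho^{-1/2+\epsilon})$.

Proposition 3 applies to $\mu$ with $\tau=O(\kappa)$, since $n\le\rho^{C_0}$. By (3),

$$|c_\mu(0,x)-c_{\mu'}(0,x)|\le C\int_{|y|>\kappa^4}e^{-c|y|/\kappa}\,\big(d\mu(y)+\rho p(y)\,dy\big)=O(e^{-c'\kappa^3}).$$

This is smaller than any power of $1/\rho$, so the stated bound holds on $\mathcal B$. There $\rho^{-1/2+\epsilon}$ is smaller than every error term in Proposition 1. Outside $\mathcal B$, Proposition 3 makes both $h_n$ and $h$ of size $O(e^{-c'r^{3/4}})$, which suffices for both assertions. □

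## 6 Summary and Conclusion

We have expanded the EK of the squared exponential kernel to all orders, uniformly in the distance, for every input density satisfying (5), and shown that the weights from a random sample obey the same expansion. At leading order, the variation of the density enters through the amplitude $p^{-1/2}$ and through the phase (6), which depends on $p$ along a whole line. For arbitrary inputs, the optimal guaranteed decay rate is asymptotically $\pi/(2\sqrt{2\log M})$, half the damping rate of the uniform EK with the same $M$.

Densities with light tails or compact support are not covered, and the Gaussian example shows that the formula must change for at least some of them. Also, our remainders decay faster than any power of $r/L$, but we have not shown that they share the exponential rate of the main term.
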